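\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}[assumption]{Definition}
\newtheorem{thm}[assumption]{Theorem}
\newtheorem{lemma}[assumption]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[assumption]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\smin}{s_{\min}}

\begin{document}
\begin{frontmatter}
\title{Horizon-Free Interactive Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An interactive collaborative filter must learn user and item embeddings from the ratings of its own recommendations, without showing any user the same item twice. We determine the cost of this learning, up to logarithmic factors, in the Gaussian matrix factorization model. With $M$ users, $N$ items, rank $d$, noise level $\sigma\ge1$ and $T\le N/4$ recommendations per user, the optimal total Bayesian regret is $\tilde\Theta(\min\{MT,\sigma^2d(M+N)\})$. The regret therefore stops growing with $T$ once it reaches the number of parameters times the noise variance. The upper bound is attained by a polynomial-time graph convolution method that starts with no ratings and no features, and does not know the mean or covariance of the users. We also prove that the usual architecture cannot attain this rate. Every method that pretrains on a non-adaptive log and then freezes its item model has regret $\tilde\Omega(\min\{MT,\sigma\sqrt{dMNT}\})$.
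\end{abstract}

\begin{keyword}
interactive collaborative filtering \sep cold start \sep graph convolution \sep bandit \sep Bayesian regret
\end{keyword}
\end{frontmatter}

\section{Introduction}

In interactive collaborative filtering (ICF) \cite{zhao}, a system knows only the identifiers of its users and items. It recommends items over many rounds and learns a latent factor model from the ratings it receives. Two difficulties arise together. A user without a history cannot be served well, which is the cold start problem. An item with few ratings cannot be matched to its audience, which is the data sparsity problem.

Zhang et al.\ \cite{igcf} address both with iGCF. Their method pretrains item vectors by graph convolution, freezes them, and runs a linear bandit for each user. Its analysis treats the pretrained item vectors as exact. It gives regret of order $\sqrt T$ per user, plus a term involving an exploration time that is left unbounded. When the items are unknown and cannot be repeated, the best per-user guarantee we know for general low-rank matrices is of order $T^{2/3}$. The order $\sqrt T$ is known for clustered users if a few repetitions are allowed \cite{blocked}. These results leave a basic question open. \emph{How much reward must a system lose if it has to learn all users and all items from its own recommendations?}

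We answer this question for Gaussian embeddings, the model on which ICF and iGCF are built. Up to logarithmic factors, the loss is $\sigma^2d$ for each user and $\sigma^2d$ for each item, however long the interaction lasts.

The reason is that an oracle shows each user a \emph{set} of $T$ items, and their order is irrelevant. A crude model already finds many items that lie safely inside this set. Showing them costs nothing, and their ratings can be used to locate the boundary of the set.

Three obstacles stand in the way. First, the free ratings are the largest entries of a matrix with two unknown factors, so matrix completion bounds for uniform sampling do not apply. Second, some items belong in the lists of only a narrow cone of users, so their ratings give badly conditioned regressions. Third, items are learned to different accuracies, yet each user must receive exactly $T$ of them.

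Our contributions are the following.
\begin{itemize}
\item We propose residual Graph Convolutional Filtering (rGCF) and prove that its total regret is $\tilde O((1+\sigma^2)d(M+N))$, for every rank $d$ and every $T\le N/4$ (Theorem~\ref{thm:upper}).
\item We prove that every policy has regret $\tilde\Omega(\min\{MT,\sigma^2d(M+N)\})$ (Theorem~\ref{thm:lower}).
\item We prove that freezing the item model after non-adaptive pretraining forces $\sqrt T$ regret (Theorem~\ref{thm:frozen}). For $M=N$, $\sigma=1$ and $T\ge d$, such methods lose $\tilde\Omega(\sqrt{dT})$ per user, whereas rGCF loses $\tilde O(d)$.
\end{itemize}

Section~\ref{sec:model} gives the model. Sections~\ref{sec:pre} and~\ref{sec:online} describe the two phases of rGCF, and the latter ends with the regret theorems. Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:con} concludes. All proofs are in the appendix.

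\section{Model and Design Overview}\label{sec:model}

\subsection{Notation}

We write $|x|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $x_\pm=\max\{\pm x,0\}$. For a matrix, $\|A\|$ is the operator norm, $\smin(A)$ the least singular value, and $A^+$ the pseudoinverse. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. A tilde on $O$, $\Omega$ or $\Theta$ hides powers of $\log(MN)$.

The constants $c,C>0$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the number $K$ of Assumption~\ref{ass}. A matrix is \emph{well conditioned} if its singular values lie in $[c,C]$. We put
\[
\ell=\lceil C_0\log(MN)\rceil ,
\]
where $C_0=C_0(K)$ is chosen last and is sufficiently large. Any fixed positive power of $\ell$ thus dominates the other constants. \emph{With high probability} (w.h.p.) means with probability at least $1-(MN)^Ce^{-c\ell}$. This notion survives union bounds over polynomially many events. Table~\ref{tab} defines the remaining symbols.

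\begin{table}[htb]
\centering\small
\caption{Notation.}\label{tab}
\begin{tabular}{l|l}
\toprule
Notation & Meaning\\
\midrule
$\rho_u=|e_u|/\sqrt d,\quad \omega_u=e_u/|e_u|$ & Strength and direction of user $u$\\
$Y_{ui}=\ip{\omega_u}{v_i}=X_{ui}/\rho_u$ & Normalized preference\\
$\lambda=\bar\Phi^{-1}(T/N),\quad \Delta_{ui}=Y_{ui}-\lambda$ & Threshold and margin\\
$\kappa=1+\sigma^2,\quad m=\kappa d\ell^{12},\quad n_k=4^km$ & Noise scale and sample sizes\\
$\eps_k=\ell^2\sqrt{\kappa d/n_k}=2^{-k}\ell^{-4},\quad s_k=\ell^3\eps_k$ & Accuracy and slack in step $k$\\
$k_*=\max\{k:n_k\le T/\ell^2\},\quad \eps_*=\eps_{k_*}$ & Last step and its accuracy\\
$c_1=\frac18\exp(-K(1+K)^2/2)$ & A small user strength\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Model}

There is a set $\mathcal U$ of $M$ users and a set $\mathcal I$ of $N$ items, with unobserved embeddings $e_u,e_i\in\mathbb R^d$. If item $i$ is shown to user $u$, the system observes
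\[
r_{ui}=X_{ui}+\xi_{ui},\qquad X_{ui}=e_u^\top e_i,\qquad \xi_{ui}\sim\mathcal N(0,\sigma^2),\quad\sigma>0 .
\]

\begin{assumption}\label{ass}
All embeddings and noise variables are independent, and:
\begin{enumerate}[label=(\alph*),nosep]
\item $e_i=v_i/\sqrt d$ with $v_i\sim\mathcal N(0,I_d)$;
\item $e_u\sim\mathcal N(\mu_*,\Sigma_*)$ with $|\mu_*|\le K$ and $K^{-1}I\preceq\Sigma_*\preceq KI$;
\item the number of rounds satisfies $1\le T\le N/4$.
\end{enumerate}
\end{assumption}

This is the continuous feedback model analyzed in \cite{igcf}, with the item vectors untruncated and hidden. An unknown item covariance $\Sigma_A/d$ with well conditioned $\Sigma_A$ is also covered, since a change of basis moves it to the users.

In each round $t$, a policy shows every user $u$ one item $i_{u,t}$ that $u$ has not seen. It may use all earlier ratings and a random seed. It knows $M,N,T,d,\sigma$ and $K$. Its Bayesian regret is its shortfall in cumulative reward:
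\begin{equation}\label{eq:reg}
\Reg(T)=\E\sum_{u\in\mathcal U}\Bigl[\max_{S\subseteq\mathcal I,\,|S|=T}\sum_{i\in S}X_{ui}-\sum_{t=1}^TX_{u,i_{u,t}}\Bigr].
\end{equation}
Every policy has $\Reg(T)\lesssim MT\sqrt\ell$. We therefore let rGCF recommend arbitrarily unless
\begin{equation}\label{eq:regime}
T\ge\kappa d\ell^{16}(1+N/M).
\end{equation}
We assume \eqref{eq:regime} in the description and analysis of rGCF. It implies $M,T\ge\kappa d\ell^{16}$, $1\le k_*<\ell$ and $T\eps_*^2\asymp\kappa d\ell^6$.

\subsection{Design Overview of rGCF}

\begin{itemize}
\item \textbf{Pretrain phase.} A sparse random interaction graph provides features for users and items. Convolving these features over a new sparse graph then gives noisy but exactly unbiased copies of the embeddings, in fixed coordinates.
\item \textbf{Online phase.} Each user is refined on items that are safely among that user's best. Each item is then refined on users for whom it is nearly good enough. Both refinements use residual layers, whose errors average out because the copies are unbiased. The remaining rounds are greedy.
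\end{itemize}

\section{Pretrain Phase of rGCF}\label{sec:pre}

\subsection{Batches}

A \emph{batch} requests the ratings of a set of pairs and lasts a prescribed number of rounds. Each user is shown the requested items that this user has not yet seen. The user's other rounds are filled with unseen items.

A \emph{short} batch lasts $t_0=\lceil2m(1+N/M)\rceil$ rounds and uses arbitrary fillers. A \emph{long} batch takes the fillers of user $u$ from a shortlist $J_u$, initially equal to $\mathcal I$. If a batch does not fit, or a later step is undefined, rGCF finishes arbitrarily. We show that w.h.p.\ this never happens.

There will be at most $b=\ell^3$ batches, and two of them may request the same pair. We restore independence by Gaussian data thinning \cite{thinning}. For each pair, draw independent standard normals $z_1,\dots,z_b$ with average $\bar z$, and put $r^{(j)}_{ui}=r_{ui}+\sigma\sqrt b\,(z_j-\bar z)$. Given the embeddings, these copies are jointly Gaussian and uncorrelated. They are therefore independent, with law $\mathcal N(X_{ui},\ell^3\sigma^2)$. Batch $j$ uses only the $j$-th copies, and we drop the superscript.

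The \emph{past} of a step consists of the embeddings and all random variables used before that step. The noise in each batch is independent of its past.

\subsection{Unbiased Graph Convolution}

Let $U$ and $V$ be the matrices with rows $e_u^\top$ and $v_i^\top$. Let $\delta_{ui}$ indicate that the current batch requests $(u,i)$.

The first short batch requests each pair independently with probability $p_0=m/\min\{M,N\}$. Let $F^0$ be $\sqrt M$ times the $M\times d$ matrix of leading left singular vectors of $(\delta_{ui}r_{ui}/p_0)$. Set to zero all rows of norm greater than $\ell\sqrt d$. Call the result $F$, with rows $f_u^\top$.

An \emph{item convolution} is a short batch that requests each pair independently with probability $m/M$ and returns the vectors $\tilde q_i$ below. We run one and store its output as the rows $g_i^\top$ of a matrix $G$. A \emph{user convolution} is a short batch with request probability $m/N$ that returns the vectors $\tilde x_u$:
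\[
\tilde q_i=\frac{\sqrt d}{m}\sum_u\delta_{ui}r_{ui}f_u,\qquad
\tilde x_u=\frac{\sqrt d}{m}\sum_i\delta_{ui}r_{ui}g_i .
\]
Put $B=F^\top U/M$ and $A=G^\top V/N$. Given the past, these outputs have means $q_i=Bv_i$ and $x_u=Ae_u$.

\begin{lemma}\label{lem:conv}
W.h.p.\ $A$ and $B$ are well conditioned and $\|G\|\lesssim\sqrt N$. Let $\eta_j$ be the errors $\tilde q_j-q_j$ of an item convolution, or $\tilde x_j-x_j$ of a user convolution. For vectors $z_j$ and an index set $S$ determined by its past, w.h.p.
\begin{equation}\label{eq:conv}
\Bigl|\sum_j\ip{z_j}{\eta_j}\Bigr|\lesssim\eps_0\Bigl(\sum_j|z_j|^2\Bigr)^{1/2},\qquad
\bigl\|(\eta_j)_{j\in S}\bigr\|\lesssim\eps_0\sqrt{|S|+d\ell}.
\end{equation}
\end{lemma}

The online phase estimates the dual vectors $p_u=B^{-\top}e_u/\sqrt d$ and $y_i=A^{-\top}v_i/\sqrt d$. They satisfy
\[
X_{ui}=\ip{p_u}{q_i}=\ip{x_u}{y_i}.
\]

\section{Online Phase of rGCF}\label{sec:online}

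\subsection{Online Aggregation}

Consider one node of the interaction graph and a set $S$ of its neighbors. For a user $u$, let $y=p_u$ and let $Q$ have rows $q_i^\top$, $i\in S$. For an item $i$, let $y=y_i$ and let $Q$ have rows $x_u^\top$, $u\in S$. A long batch gives the ratings $r=Qy+\xi$.

The matrix $Q$ is unknown, and regression on a noisy copy of it is biased. Instead we fix an \emph{instrument} $Z\approx Q$ before the long batch. After that batch we run $\ell$ new convolutions, shared by all nodes, which give copies $\tilde Q^0,\dots,\tilde Q^{\ell-1}$ of $Q$. We compute
\begin{equation}\label{eq:layers}
y^0=0,\qquad y^{j+1}=y^j+Z^+(r-\tilde Q^jy^j),\qquad \hat y=y^\ell .
\end{equation}

\begin{lemma}\label{lem:agg}
Suppose $\smin(Q)^2\ge\kappa d\ell^8$ and $\|Z-Q\|\le\smin(Q)/4$. For any $z$ determined by the past of the long batch, w.h.p.
\[
|\ip z{\hat y-y}|\lesssim\sqrt\kappa\,\ell^2\,\|z\|_{(Q^\top Q)^{-1}} .
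\]
\end{lemma}

Up to logarithms, this is the error of least squares with a known design and noise variance $\kappa$. A node can thus be learned far more accurately than its neighbors are known.

\subsection{User Update}

For $k=0,\dots,k_*$, all users perform the following step in parallel.
\begin{enumerate}[nosep]
\item Put each $i\in J_u$ in $S_u$ independently with probability $n_k/|J_u|$. Take the instrument from a new item convolution.
\item Request the sets $S_u$ in a long batch of $\lceil2n_k\rceil$ rounds, and compute $\hat p_u$ by \eqref{eq:layers}.
\item Run a new item convolution and set $\hat X_{ui}=\ip{\hat p_u}{\tilde q_i}$. If $|\hat p_u|\ge\ell^2\eps_k$, let $J_u$ consist of the $\lceil T/4\rceil$ items with largest $\hat X_{ui}$. Otherwise let $J_u=\mathcal I$.
\end{enumerate}
After the last step, put
\[
\hat x_u=\frac{\sqrt d}{N}\sum_i\hat X_{ui}\,g_i,\qquad
\hat\rho_u=\bigl(\ip{\hat p_u}{\hat x_u}_+/\sqrt d\bigr)^{1/2}.
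\]

\begin{lemma}\label{lem:user}
W.h.p.\ the following hold for all $u$ and $i$. After step $k$, either $J_u=\mathcal I$ and $\rho_u\lesssim\ell^2\eps_k$, or $\Delta_{uj}\ge1/\ell$ for all $j\in J_u$. After the last step,
\begin{align*}
|\hat X_{ui}-X_{ui}|&\lesssim\eps_0\rho_u+\sqrt\ell\,\eps_*, &
|\hat\rho_u^2-\rho_u^2|&\lesssim\eps_*(1+\rho_u^2),\\
|\hat x_u-x_u|&\lesssim\sqrt d\,\eps_*, &
|\ip{\hat x_u-x_u}{y_i}|&\lesssim\sqrt\ell\,\eps_* .
\end{align*}
\end{lemma}

\subsection{Item Update}

Items are refined on the panel $\mathcal R=\{u:\hat\rho_u\ge c_1/2\}$. For $u\in\mathcal R$ write $\hat\Delta_{ui}=\hat X_{ui}/\hat\rho_u-\lambda$, using the current $\hat X_{ui}$. For $k=1,\dots,k_*$, draw independent uniform marks $\zeta^k_{ui}\in[0,1]$ for all pairs. All items that have not retired then perform the following step in parallel.
\begin{enumerate}[nosep]
\item If fewer than $\ell^2n_k$ panel users have $\hat\Delta_{ui}\ge-s_k/2$, item $i$ \emph{retires} and keeps its current scores.
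\item Otherwise form the pool $P_i=\{u\in\mathcal R:\hat\Delta_{ui}\ge-s_k\}$ and the sample $S_i=\{u\in P_i:\zeta^k_{ui}\le n_k/|P_i|\}$. If $d<\ell^2$, the instrument has rows $\hat x_u^\top$. If $d\ge\ell^2$, take it from a new user convolution.
\item Request the sets $S_i$ in a long batch of $\lceil3T/\ell^2\rceil$ rounds. Compute $\hat y_i$ by \eqref{eq:layers}, and set $\hat X_{ui}=\ip{\hat x_u}{\hat y_i}$ for all $u\in\mathcal U$.
\end{enumerate}

\begin{lemma}\label{lem:item}
W.h.p., when item $i$ completes step $k$ (and initially, with $k=0$), all users satisfy
\begin{equation}\label{eq:inv}
|\hat X_{ui}-X_{ui}|\le\ell\eps_k\rho_u+\ell^{-2}\rho_u(\Delta_{ui})_-+\ell\eps_* .
\end{equation}
\end{lemma}

The middle term is the cost of extrapolating from a narrow cone of users. It is only a small fraction of the margin, so it will be harmless.

\subsection{Recommend Strategy}

The schedule above has at most $2+2\ell(\ell+3)\le\ell^3$ batches. By \eqref{eq:regime} it lasts at most $CT/\ell<T/4$ rounds, so fillers are always available. In each remaining round, which we call a \emph{greedy round}, rGCF shows user $u$ the unseen item with the largest final score $\hat X_{ui}$. Retired items are eligible. The whole computation consists of one singular value decomposition, matrix products, pseudoinverses and sorting.

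\subsection{Regret Analysis}

\noindent\textbf{Regret upper bound.} Our main result holds for all $M,N,d$ and $\sigma$.

\begin{thm}\label{thm:upper}
Under Assumption~\ref{ass}, rGCF runs in polynomial time and satisfies
\[
\Reg(T)\le C\,(1+\sigma^2)\,d\,(M+N)\log^{18}(MN).
\]
\end{thm}

\noindent\textbf{Regret lower bounds.} The next two results hold for each admissible $(\mu_*,\Sigma_*)$, even if the policy knows this pair.

\begin{thm}\label{thm:lower}
Under Assumption~\ref{ass}, every policy satisfies
\[
\Reg(T)\ge c\,\frac{\min\{MT,\ \sigma^2d(M+N)\}}{\log^3(MN)} .
\]
\end{thm}

For $\sigma$ bounded away from zero, the optimal regret is therefore $\tilde\Theta(\min\{MT,\sigma^2d(M+N)\})$. The term $\sigma^2dM$ is the price of cold start, and $\sigma^2dN$ is the price of data sparsity.

\begin{definition}
A policy is \emph{frozen} if, for some fixed $T_0\le T$, the pairs shown in the first $T_0$ rounds depend only on the seed, and each later recommendation to $u$ depends only on the seed, the ratings from those rounds, and the ratings of $u$.
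\end{definition}

This class contains explore-then-commit methods. It also contains ICF and iGCF when their training log is collected non-adaptively, for any graph network, meta-prior and exploration rule.

\begin{thm}\label{thm:frozen}
Under Assumption~\ref{ass}, every frozen policy satisfies
\[
\Reg(T)\ge c\min\Bigl\{\frac{MT}{\log(MN)},\ \sigma\sqrt{dMNT}\Bigr\}.
\]
\end{thm}

\begin{remark}
The regret \eqref{eq:reg} measures cumulative reward, the stated objective of \cite{igcf}, and is the benchmark used in \cite{blocked,discovery}. The analysis in \cite{igcf} instead compares each round with the best remaining item. That quantity is larger, since it can charge one postponed item many times, and we make no claim about it. Theorem~\ref{thm:upper} averages over Gaussian embeddings and is not a worst-case bound over low-rank matrices. Its logarithmic factor is far too large to guide practice.
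\end{remark}

\section{Related Work}\label{sec:related}

\subsection{Collaborative Filtering}
Our model is probabilistic matrix factorization \cite{pmf}. Our convolutions are rating-weighted versions of the neighbor aggregation in LightGCN \cite{lightgcn}. Spectral initialization \cite{kmo} and the use of new samples in each iteration \cite{jns} are standard in matrix completion. Instruments are a classical remedy for noisy regressors \cite{fuller}. Completion from only the large entries of a matrix has been studied offline \cite{relu}.

\subsection{Interactive Recommender System}
Zhao et al.\ \cite{zhao}, Kawale et al.\ \cite{kawale} and Zhang et al.\ \cite{igcf} combine Gaussian factor models with bandit methods. The protocol of one new item per user per round appears in \cite{bcs}. Bresler and Karzand \cite{bk} and Ariu et al.\ \cite{ariu} prove upper and lower bounds for models with user or item types. Theorem~\ref{thm:lower} follows the idea in \cite{bk} that a user or item with few ratings remains unpredictable.

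With repetitions allowed, Jain and Pal \cite{jp} obtain per-user regret of order $T^{2/3}$ for general rank and $\sqrt T$ for rank one. Pal et al.\ \cite{blocked} obtain $\tilde O(T^{2/3}(1+N/M)^{1/3})$ without repetitions, and $\tilde O(\sqrt{T(1+N/M)})$ for a bounded number of user clusters with $\Theta(\log T)$ repetitions. These are worst-case bounds under incoherence assumptions. Xu et al.\ \cite{discovery} prove a Bayesian bound with exponent $2/3$ for selecting distinct entries of a low-rank matrix under one global budget.

\subsection{Bandits with Margins and Free Exploration}
Margin conditions give logarithmic regret in linear contextual bandits \cite{gz}, and diverse contexts can make exploration unnecessary \cite{bbk,kannan}. Those results use observed features that are drawn or perturbed anew in every round. Gaucher \cite{gaucher} uses a margin condition at the budget threshold when each arm can be pulled once. Learning from confident predictions first also drives self-directed classification \cite{dktz}. We use both ideas. In our problem, however, no feature of any user or item is observed.

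\section{Conclusion}\label{sec:con}

In the Gaussian factor model, the optimal regret of interactive collaborative filtering is governed by the number of parameters rather than the number of rounds. Attaining it requires sharing online ratings across users, which frozen methods do not do. Binary feedback, unknown horizons, and the exact logarithmic factor remain open.

\begin{thebibliography}{99}\small
\bibitem{zhao} X. Zhao, W. Zhang, J. Wang, Interactive collaborative filtering, CIKM, 2013.
\bibitem{igcf} J. Zhang, D. Lian, H. Xie, Y. Li, E. Chen, Interactive graph convolutional filtering, arXiv preprint, 2023.
\bibitem{blocked} S. Pal, A. S. Suggala, K. Shanmugam, P. Jain, Blocked collaborative bandits: online collaborative filtering with per-item budget constraints, arXiv:2311.03376.
\bibitem{thinning} A. Neufeld, A. Dharamshi, L. Gao, D. Witten, Data thinning for convolution-closed distributions, JMLR, 2024.
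\bibitem{discovery} Z. Xu, E. Shim, A. Tewari, P. Zimmerman, Adaptive sampling for discovery, NeurIPS, 2022.
\bibitem{pmf} A. Mnih, R. Salakhutdinov, Probabilistic matrix factorization, NIPS, 2007.
\bibitem{lightgcn} X. He et al., LightGCN: simplifying and powering graph convolution network for recommendation, SIGIR, 2020.
\bibitem{kmo} R. Keshavan, A. Montanari, S. Oh, Matrix completion from noisy entries, JMLR, 2010.
\bibitem{jns} P. Jain, P. Netrapalli, S. Sanghavi, Low-rank matrix completion using alternating minimization, STOC, 2013.
\bibitem{fuller} W. Fuller, Measurement Error Models, Wiley, 1987.
\bibitem{relu} H. Liu, P. Wang, L. Huang, Q. Qu, L. Balzano, Symmetric matrix completion with ReLU sampling, arXiv:2406.05822.
\bibitem{kawale} J. Kawale, H. Bui, B. Kveton, L. Tran-Thanh, S. Chawla, Efficient Thompson sampling for online matrix-factorization recommendation, NIPS, 2015.
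\bibitem{bcs} G. Bresler, G. Chen, D. Shah, A latent source model for online collaborative filtering, NIPS, 2014.
\bibitem{bk} G. Bresler, M. Karzand, Regret bounds and regimes of optimality for user-user and item-item collaborative filtering, arXiv:1711.02198.
\bibitem{ariu} K. Ariu, N. Ryu, S.-Y. Yun, A. Prouti\`ere, Regret in online recommendation systems, arXiv:2010.12363.
\bibitem{jp} P. Jain, S. Pal, Online low rank matrix completion, arXiv:2209.03997.
\bibitem{gz} A. Goldenshluger, A. Zeevi, A linear response bandit problem, Stochastic Systems, 2013.
\bibitem{bbk} H. Bastani, M. Bayati, K. Khosravi, Mostly exploration-free algorithms for contextual bandits, Management Science, 2021.
\bibitem{kannan} S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu, A smoothed analysis of the greedy algorithm for the linear contextual bandit problem, arXiv:1801.03423.
\bibitem{gaucher} S. Gaucher, Finite continuum-armed bandits, NeurIPS, 2020.
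\bibitem{dktz} I. Diakonikolas, V. Kontonis, C. Tzamos, N. Zarifis, Self-directed linear classification, COLT, 2023.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
\bibitem{tropp} J. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math., 2012.
\bibitem{ds} K. Davidson, S. Szarek, Local operator theory, random matrices and Banach spaces, Handbook of the Geometry of Banach Spaces I, 2001.
\end{thebibliography}

\appendix
\renewcommand{\theassumption}{\Alph{section}.\arabic{assumption}}
\section{Proof of Results}

Each claim about rGCF is proved on the event that all earlier claims hold. There are polynomially many claims. The concentration inequalities we use are stated in \ref{app:aux}.

\subsection{Regularity of the embeddings}

Gaussian tail bounds and Lemma~\ref{aux:gauss} give the following w.h.p.
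\begin{enumerate}[label=(R\arabic*),series=reg]
\item All users and items satisfy $\rho_u\le\sqrt\ell$, $|v_i|\le\sqrt{d\ell}$ and $|Y_{ui}|\le\sqrt\ell$. Hence $|X_{ui}|\le\ell$ and $|\Delta_{ui}|\le2\sqrt\ell$. If $d\ge\ell^2$, then $|v_i|\ge\sqrt d/2$.
\item $U/\sqrt M$ and $V/\sqrt N$ are well conditioned. Every row submatrix of $U$ satisfies $\|U_S\|\lesssim\sqrt d+\sqrt{\ell|S|}$. Every user satisfies $|N^{-1}\sum_iY_{ui}^2-1|\le\sqrt{\ell/N}$.
\end{enumerate}
For the lower bound on $\smin(U)$, first project the columns of $U$ away from the all-ones vector, which removes $\mu_*$. For $U_S$, take a union bound over the at most $M^{|S|}$ sets of each size.

Define $\lambda_1,\lambda_2$ by $N\bar\Phi(\lambda_1)=T/2$ and $N\bar\Phi(\lambda_2)=T/8$. Then $2/3\le\lambda<\lambda_1<\lambda_2\le\sqrt\ell$. We use the Mills ratio bounds
\begin{equation}\label{eq:mills}
\phi(x)\le(1+x_+)\bar\Phi(x)\quad(x\in\mathbb R),\qquad \phi(x)\ge\bar\Phi(x)/2\quad(x\ge0).
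\end{equation}
They show that shifting one of these thresholds by $1/\ell$ changes its tail probability by a factor $1+O(\ell^{-1/2})$. In particular $\lambda_1\ge\lambda+1/\ell$. They also give $T\lesssim N\phi(x)\lesssim\sqrt\ell\,T$ for $|x-\lambda|\le\ell^{-1/2}$.

Call a pair \emph{unmarked} if $\zeta^k_{ui}>\ell^{-2}$ for all $k$. This has probability at least $1/2$, independently over pairs and of the embeddings. Given $e_u$, the $Y_{ui}$ are independent standard normals. Apply Lemma~\ref{aux:bern} to the number of items, and of unmarked items, in each interval whose endpoints are normal quantiles of order $j/N$. By monotonicity, the counts in all intervals are w.h.p.\ within $C(\sqrt{\mu\ell}+\ell)$ of their means $\mu$. This gives the first three of the following properties, for every user.
\begin{enumerate}[resume*=reg]
\item $\#\{i:\Delta_{ui}\ge0\}=T+O(\sqrt{T\ell})$, and $\#\{i:|\Delta_{ui}|\le x\}\lesssim\sqrt\ell\,Tx+\ell$ for $0\le x\le\ell^{-1/2}$.
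\item For $0\le x\le1/\ell$ and each sign, at least $cTx-C\ell$ unmarked items have $0<\pm\Delta_{ui}<x$.
\item $\#\{i:Y_{ui}\ge\lambda_2-1/\ell\}<T/4$ and $\#\{i:Y_{ui}\ge\lambda_1+1/\ell\}>T/4+1$.
\item $\sum_{i:Y_{ui}\ge\lambda_2}v_iv_i^\top\succeq cT\,I$.
\end{enumerate}
For (R6), note that $\E[v_iv_i^\top\mid e_u,\,Y_{ui}\ge\lambda_2]\succeq I$ because $\lambda_2\ge0$. Truncating at $|v_i|^2\le d\ell$ changes the expected sum negligibly, and Lemma~\ref{aux:chernoff} applies.

Finally, Lemma~\ref{aux:bern} shows that w.h.p.\ every short batch fits in $t_0$ rounds.

\subsection{Proof of Lemma \ref{lem:conv}}

Let $\tilde X=(\delta_{ui}r_{ui}/p_0)$. Truncate the noise symmetrically at $\sigma\ell^2$, which preserves its mean and w.h.p.\ changes nothing. Then $\tilde X-X$ is a sum of independent centered single-entry matrices of norm $\lesssim\sqrt\kappa\ell^2/p_0$. Its variance parameter is at most $\kappa\ell^3\max\{M,N\}/p_0=\kappa\ell^3MN/m$. Lemma~\ref{aux:chernoff} gives $\|\tilde X-X\|\lesssim\eps_0\sqrt{MN/d}$.

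Let $\Pi$ project onto the columns of $F^0$. Since $X=UV^\top/\sqrt d$ has rank $d$, we have $\|(I-\Pi)X\|\le2\|\tilde X-X\|$. By (R2), $\|(I-\Pi)U\|\lesssim\eps_0\sqrt M$. The matrix $(F^0)^\top U/M$ has the same singular values as $\Pi U/\sqrt M$, so it is well conditioned.

The squared row norms of $F^0$ sum to $Md$. The set $S$ of zeroed rows therefore has size at most $M/\ell^2$. Zeroing them changes $(F^0)^\top U/M$ by at most $\|U_S\|/\sqrt M\lesssim\ell^{-1/2}$ in norm. Thus $B$ is well conditioned. Also $\|F\|\le\sqrt M$ and $|f_u|\le\ell\sqrt d$.

For an item convolution, $\sum_i\ip{z_i}{\eta_i}$ is the sum of the independent variables
\[
\frac{\sqrt d}m\bigl(\delta_{ui}r_{ui}-\E\delta_{ui}r_{ui}\bigr)\ip{z_i}{f_u},
\]
where expectations are conditional on the past. Since $\E|r_{ui}|^j\le j!\,(C\sqrt{\kappa\ell^3})^j$, Lemma~\ref{aux:bern} applies with
\[
\nu\lesssim\frac{\kappa d\ell^3}{m}\sum_i|z_i|^2,\qquad R\lesssim\frac{\sqrt\kappa\,d\ell^{5/2}}{m}\max_i|z_i| .
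\]
This proves the first bound in \eqref{eq:conv}. The $\eta_i$ are independent and satisfy $\E\eta_i\eta_i^\top\preceq C\eps_0^2I$. Applying the first bound to coordinates gives $|\eta_i|^2\lesssim d\eps_0^2$ w.h.p. Truncation and Lemma~\ref{aux:chernoff} now give the second bound.

In particular $\|G-VB^\top\|\lesssim\eps_0\sqrt N$ and $|g_i|\le\ell\sqrt d$. Hence $\|G\|\lesssim\sqrt N$ and $\|A-BV^\top V/N\|\lesssim\eps_0$, so $A$ is well conditioned. The previous paragraph then applies to user convolutions, with $G$ and $N$ in place of $F$ and $M$. \qed

\subsection{Proof of Lemma \ref{lem:agg}}

We have $\frac34|Qw|\le|Zw|\le\frac54|Qw|$ for all $w$. Thus $Z^+Z=I$ and $\|Z^+\|\,\|Z-Q\|\le1/3$. Put $H=Z^+(Z-Q)$ and $E^j=\tilde Q^j-Q$. Then \eqref{eq:layers} reads
\[
y^{j+1}-y=H(y^j-y)+Z^+\xi-Z^+E^jy^j .
\]
Let $w_j=(H^jZ^+)^\top z$. Since $H^jZ^+=Z^+((Z-Q)Z^+)^j$, we have
\[
|w_j|\le3^{-j}|w_0|,\qquad |w_0|=\|z\|_{(Z^\top Z)^{-1}}\le\tfrac43\|z\|_{(Q^\top Q)^{-1}} .
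\]
Unrolling the recursion gives, for $n\le\ell$,
\[
\ip z{y^n-y+H^ny}=\Bigl\langle\sum_{j<n}w_j,\xi\Bigr\rangle-\sum_{j<n}\ip{w_{n-1-j}}{E^jy^j}.
\]
The vectors $w_j$ are determined before $\xi$, and $y^j$ is determined before $E^j$. A Gaussian tail bound and \eqref{eq:conv} therefore give, w.h.p.,
\begin{equation}\label{eq:unroll}
|\ip z{y^n-y+H^ny}|\lesssim|w_0|\Bigl(\sqrt\kappa\ell^2+\eps_0\max_{j<n}|y^j|\Bigr).
\end{equation}
Apply this to the $d$ coordinate vectors and use $\smin(Q)^2\ge\kappa d\ell^8$. We get $|y^n|\le2|y|+1+\frac12\max_{j<n}|y^j|$. Since $|y|\lesssim\sqrt\ell$ by (R1), all iterates have norm $\lesssim\sqrt\ell$.

Finally, $|\ip z{H^\ell y}|=|\ip{w_\ell}{Zy}|\le\frac54\,3^{-\ell}|w_0||Qy|\le|w_0|$, because the entries of $Qy$ are bounded by $\ell$. Take $n=\ell$ in \eqref{eq:unroll}. \qed

\subsection{Proof of Lemma \ref{lem:user}}

We show by induction that either $J_u=\mathcal I$ or
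\begin{equation}\label{eq:short}
\{i:Y_{ui}\ge\lambda_2\}\subseteq J_u\subseteq\{i:Y_{ui}\ge\lambda_1\}.
\end{equation}
In both cases (R2) and (R6) give $\sum_{i\in J_u}q_iq_i^\top\succeq c|J_u|I$. In step $k$, Lemmas~\ref{aux:bern} and~\ref{aux:chernoff} then give $|S_u|\le2n_k$ and $Q^\top Q\succeq cn_kI$. In particular the batch fits. By \eqref{eq:conv}, $\|Z-Q\|\lesssim\eps_0\sqrt{n_k}$. Lemma~\ref{lem:agg}, applied to coordinate vectors and to each $q_i$, yields
\begin{equation}\label{eq:p}
|\hat p_u-p_u|\lesssim\eps_k,\qquad |\ip{\hat p_u-p_u}{q_i}|\lesssim\sqrt\ell\,\eps_k .
\end{equation}
Another use of \eqref{eq:conv} gives $|\hat X_{ui}-X_{ui}|\lesssim\eps_0|\hat p_u|+\sqrt\ell\,\eps_k$.

Recall that $|p_u|\asymp\rho_u$. If $|\hat p_u|<\ell^2\eps_k$, then $\rho_u\lesssim\ell^2\eps_k$. Otherwise $\rho_u\asymp|\hat p_u|$, so $|\hat X_{ui}/\rho_u-Y_{ui}|\le C\ell^{-3/2}\le1/(3\ell)$ for all $i$. Then (R5) implies \eqref{eq:short}, and every item of $J_u$ has margin at least $\lambda_1-\lambda\ge1/\ell$. This proves the claims about $J_u$ and $\hat X_{ui}$.

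Let $\eta_i$ be the errors of the last item convolution. Since $x_u=(\sqrt d/N)\sum_iX_{ui}g_i$,
\[
\hat x_u-x_u=\sqrt d\,AB^\top(\hat p_u-p_u)+\frac{\sqrt d}N\sum_i\ip{\hat p_u}{\eta_i}\,g_i .
\]
The first term has norm $\lesssim\sqrt d\,\eps_*$, and its inner product with $y_i$ equals $\ip{\hat p_u-p_u}{q_i}$. By \eqref{eq:conv}, the inner product of the second term with a predetermined $z$ is w.h.p.\ at most $C\eps_0\sqrt{d\ell/N}\,|z|\le\eps_*|z|$ in absolute value. Taking $z$ to be each coordinate vector and each $y_i$ proves both bounds on $\hat x_u$.

It follows that $|\ip{\hat p_u}{\hat x_u}-\ip{p_u}{x_u}|/\sqrt d\lesssim\eps_*(1+\rho_u)$. Moreover,
\[
\frac{\ip{p_u}{x_u}}{\sqrt d}=\frac1N\sum_iX_{ui}^2+\frac1N\sum_iX_{ui}\ip{p_u}{g_i-q_i}=\rho_u^2\bigl(1+O(\sqrt{\ell/N})\bigr).
\]
Here we used (R2) and \eqref{eq:conv}, noting that $p_u$ is determined before $G$. As $\sqrt{\ell/N}\le\eps_*$, the bound on $\hat\rho_u$ follows. \qed

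\subsection{The audience of an item}

Fix $v\ne0$ and put $\bar v=v/|v|$. For $t>0$, the set $\mathcal C_t=\{e:\ip ev\ge t|e|\}$ is a convex cone. Let $\pi(t)=\PP(e_u\in\mathcal C_t)$. For $t<|v|$ define
\[
\vartheta=(1-t^2/|v|^2)^{1/2},\qquad D=\bar v\bar v^\top+\vartheta^2(I-\bar v\bar v^\top).
\]
If $e\in\mathcal C_t$, its component orthogonal to $v$ has norm at most $\vartheta|e|$. Hence $\|e\|_{D^{-1}}^2\le2|e|^2$.

\begin{lemma}\label{lem:cone}
\begin{enumerate}[label=(\alph*)]
\item $\PP(\rho_u\le\alpha)\lesssim\alpha$ for all $\alpha>0$. For every cone $\mathcal C$, $\PP(e_u\in\mathcal C,\ \rho_u\le2c_1)\le4^{-d}\,\PP(e_u\in\mathcal C)$. This part does not use \eqref{eq:regime}.
\item If $1/2\le t'\le t<|v|$, then
\[
\pi(t')-\pi(t)\lesssim\frac{\ell\,(t-t')}{\min\{1,|v|-t\}}\Bigl(\pi(t')+\frac1M\Bigr).
\]
\item If $1/2\le t<|v|$ and $M\pi(t)\ge m$, then w.h.p.
\[
\sum_{u:\,e_u\in\mathcal C_t,\ \rho_u\ge c_1}e_ue_u^\top\succeq\frac{cM\pi(t)}\ell\,D .
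\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be the density of $e_u$.

(a) If $|e|\le\alpha\sqrt d$, then $f(e)\le\max f\le(8c_1)^{-d}f(e/\alpha)$. Cones are invariant under dilation, so $\PP(e_u\in\mathcal C,\rho_u\le\alpha)\le(\alpha/(8c_1))^d\,\PP(e_u\in\mathcal C)$. Both claims follow.

(b) Write $e_u=x\bar v+w$ with $w\perp v$. Then $\mathcal C_t=\{x\ge\beta|w|\}$, where $\beta=t/\sqrt{|v|^2-t^2}$. Given $w$, the variable $x$ is normal with a fixed variance $\varsigma^2\asymp1$ and a mean $a(w)$. The variable $a(w)$ is Gaussian with bounded mean and variance. With $W=(\beta|w|-a(w))/\varsigma$ we have $\pi=\E\bar\Phi(W)$, and so
\[
-\beta\,\partial_\beta\pi=\E\bigl[(W+a(w)/\varsigma)\,\phi(W)\bigr].
\]
Where $W\le\sqrt\ell$ and $|a(w)|\le\sqrt\ell$, the integrand is $\lesssim\ell\,\bar\Phi(W)$ by \eqref{eq:mills}. The complement contributes at most $Ce^{-c\ell}\le1/M$. Since $d\log\beta/dt\le2+1/(|v|-t)$, integration over $[t',t]$ proves (b).

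(c) Fix $z$, and let $z_\perp$ be its component orthogonal to $v$. The unit vector $\bar v$ lies in $\mathcal C_t$. If $z_\perp\neq0$, so do the unit vectors $(t/|v|)\bar v\pm\vartheta z_\perp/|z_\perp|$. One of these vectors, say $h$, has $\ip zh^2\ge z^\top Dz/2$.

Let $\mathcal C'$ be the part of $\mathcal C_t$ where $2c_1\le|e|/\sqrt d\le\sqrt\ell/2$ and $|h^\top\Sigma_*^{-1}(e-\mu_*)|\le\sqrt\ell$. By (a) and Gaussian tails, $\PP(e_u\in\mathcal C')\ge\pi(t)/2$. For $e\in\mathcal C'$ put $e'=e+h/\sqrt\ell$. Then $f(e')\ge cf(e)$, and both points lie in
\[
\mathcal C''=\mathcal C_t\cap\{c_1\le|e|/\sqrt d\le\sqrt\ell\}.
\]
Also $\ip ze^2+\ip z{e'}^2\ge\ip zh^2/(2\ell)$. Therefore
\[
2\,\E\bigl[\ip z{e_u}^2;\,e_u\in\mathcal C''\bigr]\ge\int_{\mathcal C'}\bigl(\ip ze^2f(e)+\ip z{e'}^2f(e')\bigr)\,de\gtrsim\frac{\pi(t)}\ell\,z^\top Dz .
\]
Now apply Lemma~\ref{aux:chernoff} to the matrices $D^{-1/2}e_ue_u^\top D^{-1/2}\mathbf 1\{e_u\in\mathcal C''\}$, whose norms are at most $2d\ell$.
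\end{proof}

Write $\pi_i$ for $\pi$ with $v=v_i$. Below we count, for each $i$ and $k$, the users in a bounded number of sets defined by fixed thresholds on $Y_{ui}$ and $\rho_u$. Given $v_i$, each count is binomial. W.h.p.\ all of them lie in $[\mu/2-2\ell,\,2\mu+2\ell]$, where $\mu$ is the corresponding mean. These events, and those of Lemma~\ref{lem:cone}(c), depend only on the embeddings.

\subsection{Proof of Lemma \ref{lem:item}}\label{app:item}

Lemma~\ref{lem:user} gives \eqref{eq:inv} for $k=0$. It also shows that $\mathcal R$ contains every user with $\rho_u\ge c_1$, and that every $u\in\mathcal R$ has $\rho_u\ge c_1/4$ and $\hat\rho_u/\rho_u=1+O(\eps_*)$.

Assume \eqref{eq:inv} for $k-1$. Put $s=s_k\le1/(2\ell)$ and $\gamma=s\ell^{-3/2}$. For $u\in\mathcal R$ we have $|\hat\Delta_{ui}-\Delta_{ui}|\lesssim\ell^{-2}(s+(\Delta_{ui})_-)$. Hence, for $0\le x\le s$,
\begin{equation}\label{eq:sandwich}
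\Delta_{ui}\ge-x+\gamma\ \Longrightarrow\ \hat\Delta_{ui}\ge-x\ \Longrightarrow\ \Delta_{ui}\ge-x-\gamma .
\end{equation}

\emph{The pool.} Suppose $i$ does not retire, and put $t=\lambda-s+\gamma$. At least $\ell^2n_k$ users have $Y_{ui}\ge\lambda-s/2-\gamma$. Since $Y_{ui}\le|v_i|$, this gives
\[
|v_i|-t\ge s/3,\qquad M\pi_i(t)\gtrsim\ell^2n_k .
\]
As $\ell\gamma/s=\ell^{-1/2}$, Lemma~\ref{lem:cone}(b) gives $\pi_i(t-2\gamma)\le2\pi_i(t)$. By \eqref{eq:sandwich},
\[
\{u:Y_{ui}\ge t,\ \rho_u\ge c_1\}\subseteq P_i\subseteq\{u:Y_{ui}\ge t-2\gamma\}.
\]
Together with Lemma~\ref{lem:cone}(a), this yields
\begin{equation}\label{eq:pool}
|P_i|\asymp M\pi_i(t)\asymp M\pi_i(\lambda-s-\gamma).
\end{equation}
Every requested pair has $\Delta_{ui}\ge-1/\ell$ and $\zeta^k_{ui}\le\ell^{-2}$. By (R3), each user has at most $2T$ items with $\Delta_{ui}\ge-1/\ell$. So w.h.p.\ the batch fits.

\emph{The design.} Apply Lemma~\ref{lem:cone}(c), and then apply Lemma~\ref{aux:chernoff} to the sampling of those users, after conjugating by $D^{-1/2}$. We obtain $|S_i|\le2n_k$ and
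\[
Q^\top Q\succeq\frac{cn_k}\ell\,ADA^\top .
\]
We have $\vartheta^2\ge1-t/|v_i|\ge s/(3t+s)\ge s^2$. Thus $\smin(Q)\gtrsim\vartheta\sqrt{n_k/\ell}$ and $\smin(Q)^2\gtrsim s^2n_k/\ell=\kappa d\ell^9$.

If $d<\ell^2$, bounding the operator norm by the Frobenius norm gives $\|Z-Q\|\lesssim\sqrt{n_kd}\,\eps_*\le\ell^{-2}s\sqrt{n_k}$. If $d\ge\ell^2$, then $\vartheta\ge1/2$ by (R1), and $\|Z-Q\|\lesssim\eps_0\sqrt{n_k}$ by \eqref{eq:conv}. In both cases Lemma~\ref{lem:agg} applies.

\emph{The error.} For any user $u$, take $z=\hat x_u$. Lemmas~\ref{lem:agg} and~\ref{lem:user} give
\[
|\ip{\hat x_u}{\hat y_i-y_i}|\lesssim\sqrt\ell\,\eps_k\bigl(\rho_u\|\omega_u\|_{D^{-1}}+\eps_*/\vartheta\bigr).
\]
Using $1-a^2\le2(1-a)$ with $a=Y_{ui}/|v_i|$, we find
\[
\|\omega_u\|_{D^{-1}}^2\le1+\frac{1-a^2}{\vartheta^2}\le1+2\,\frac{|v_i|-Y_{ui}}{|v_i|-t}\le3+\frac{6(\Delta_{ui})_-}s .
\]
Add the term $|\ip{\hat x_u-x_u}{y_i}|\lesssim\sqrt\ell\,\eps_*$ and use $\eps_k\le\vartheta$. This gives
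\[
|\hat X_{ui}-X_{ui}|\le C\sqrt\ell\,\bigl(\eps_k\rho_u+\ell^{-3}\rho_u(\Delta_{ui})_-+\eps_*\bigr).
\]
The constant does not depend on $k$, and $C\sqrt\ell\le\ell$. This proves \eqref{eq:inv}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

If \eqref{eq:regime} fails, the bound $\Reg(T)\lesssim MT\sqrt\ell$ suffices. Otherwise let $R_u$ be the bracket in \eqref{eq:reg}. Since $0\le R_u\le2T\max_i|X_{ui}|$, the Cauchy--Schwarz inequality shows that the failure of any w.h.p.\ event contributes at most $1$ to the regret. We work on the event that they all hold.

Call $u$ \emph{faint} if $\rho_u<\ell^3\eps_*$. We always have $R_u\le2\sqrt\ell\,T\rho_u$. By Lemma~\ref{lem:cone}(a), faint users contribute $\lesssim M\sqrt\ell\,T\ell^6\eps_*^2\lesssim\kappa dM\ell^{13}$ in expectation. From now on $u$ is not faint. Lemma~\ref{lem:user} then gives $J_u\ne\mathcal I$ during the item update. Lemma~\ref{lem:cone}(a) gives
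\begin{equation}\label{eq:rho}
\E\bigl[\rho_u^{-1};\ u\text{ is not faint}\bigr]\lesssim\ell,\qquad\text{and also}\quad\E\rho_u\lesssim1 .
\end{equation}

\emph{Step 1: exceptional items.} Let $k(i)$ be the last step completed by item $i$, or $0$ if there is none. Put $w_{ui}=\ell\eps_{k(i)}+\ell\eps_*/\rho_u\le2\ell^{-2}$. Let $\mathcal E_u$ consist of the items $i$ that are
\begin{itemize}[nosep]
\item \emph{ambiguous}: $|\Delta_{ui}|\le4w_{ui}$; or
\item \emph{blind}: shown to $u$ in a short batch, or in a long batch while $J_u=\mathcal I$; or
\item \emph{exploratory}: requested for $u$ in a long batch of the item update, with $\Delta_{ui}<0$.
\end{itemize}
Call the other items \emph{ordinary}, and put $L_u=\sum_{i\in\mathcal E_u}|\Delta_{ui}|$.

The greedy rounds rank items by $\check\Delta_{ui}=\hat X_{ui}/\rho_u-\lambda$. By \eqref{eq:inv}, an ordinary item satisfies
\begin{equation}\label{eq:ord}
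|\check\Delta_{ui}-\Delta_{ui}|\le|\Delta_{ui}|/2 .
\end{equation}
If an ordinary item is shown before the greedy rounds, then $\Delta_{ui}>0$, and either $\Delta_{ui}\ge1/\ell$ or the pair is marked.

By (R3) and the length of the schedule, $|\mathcal E_u|\le T$. Apply (R3) with $x=c|\mathcal E_u|/(\sqrt\ell\,T)$. Either $|\mathcal E_u|\lesssim\ell$, or at least half of $\mathcal E_u$ has $|\Delta_{ui}|>x$. In both cases
\begin{equation}\label{eq:count}
|\mathcal E_u|^2/T\lesssim\sqrt\ell\,L_u+1 .
\end{equation}

\emph{Step 2: the budget constraint.} Call $i$ \emph{misplaced} if it is shown and $\Delta_{ui}<0$, or if it is never shown and $\Delta_{ui}\ge0$. Any $T$ items have total margin at most $\sum_i(\Delta_{ui})_+$. Hence
\[
R_u\le\rho_u\sum_{i\text{ misplaced}}|\Delta_{ui}| .
\]
By \eqref{eq:ord}, a greedy round never prefers an ordinary item of negative margin to one of positive margin. So all ordinary misplaced items have margins of the same sign. Exactly $T$ items are shown, so (R3) bounds their number by $b_u=|\mathcal E_u|+C\sqrt{T\ell}$.

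Let $i$ be one of them, and put $h=|\Delta_{ui}|$. Consider an ordinary unmarked item $j$ whose margin has the same sign and satisfies $|\Delta_{uj}|<\min\{h/3,1/\ell\}$. It is not shown before the greedy rounds, and \eqref{eq:ord} gives $|\check\Delta_{uj}|<|\check\Delta_{ui}|$. If the sign is negative, $j$ is ranked above $i$ and is shown. If it is positive, $j$ is ranked below $i$ and is not shown. So $j$ is also misplaced.

By (R4), $T\min\{h/3,1/\ell\}\lesssim b_u$. Since $h\le2\sqrt\ell$, this gives $h\lesssim\ell^{3/2}b_u/T$. Using \eqref{eq:count}, we conclude that
\begin{equation}\label{eq:Ru}
R_u\lesssim\rho_u\bigl(L_u+\ell^{3/2}b_u^2/T\bigr)\lesssim\ell^2\rho_uL_u+\ell^3\rho_u .
\end{equation}
It remains to show that the expected sum of $\rho_uL_u$ is $\lesssim\kappa d(M+N)\ell^{16}$.

\emph{Step 3: costs charged to users.} If $J_u=\mathcal I$ at the start of user step $k\ge1$, then $\rho_u\lesssim\ell^2\eps_k$, that is, $n_k\lesssim\kappa d\ell^8/\rho_u^2$. Summing a geometric series, the number of blind items is
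\[
\lesssim\kappa d\ell^{15}(1+N/M)+\kappa d\ell^8/\rho_u^2 .
\]
Each has $|\Delta_{ui}|\le2\sqrt\ell$. By \eqref{eq:rho}, their expected total contribution is $\lesssim\kappa d(M+N)\ell^{16}$.

Next put $a_u=8\ell\eps_*(1+1/\rho_u)\le1/\ell$. By (R3), the items with $|\Delta_{ui}|\le a_u$ contribute
\[
\lesssim\rho_ua_u(\sqrt\ell\,Ta_u+\ell)\lesssim\kappa d\ell^9(\rho_u+1/\rho_u).
\]
The expected sum of this over users is $\lesssim\kappa dM\ell^{10}$.

\emph{Step 4: costs charged to items.} Each remaining ambiguous pair has an item that retired in some step $k$, and has $|\Delta_{ui}|\le16\ell\eps_k\le s_k/4$. The exploratory pairs also remain. Fix $i$ and $k$, write $s=s_k$, and put
\[
h_i=\min\bigl\{1,\bigl||v_i|-\lambda\bigr|\bigr\},\qquad\psi=\min\{1,\ell s/h_i\}.
\]
For $0\le x\le2s$ we claim that
\begin{equation}\label{eq:band}
\PP(|\Delta_{ui}|\le x\mid v_i)\lesssim\psi\,\bigl(\pi_i(\lambda-x)+1/M\bigr).
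\end{equation}
This is trivial if $\psi=1$, so suppose $h_i>\ell s$. If $|v_i|<\lambda$, the left side is zero. If $|v_i|>\lambda$, apply Lemma~\ref{lem:cone}(b) with $t'=\lambda-x$ and $t=\lambda+3s$.

Suppose $i$ retires in step $k$. By \eqref{eq:sandwich}, fewer than $\ell^2n_k$ users have $\Delta_{ui}\ge-s/4$ and $\rho_u\ge c_1$. Lemma~\ref{lem:cone}(a) then gives $M\pi_i(\lambda-s/4)\lesssim\ell^2n_k$. By \eqref{eq:band}, the number of users with $|\Delta_{ui}|\le s/4$ is $\lesssim\psi\ell^2n_k+\ell$.

Suppose instead that $i$ completes step $k$. By \eqref{eq:pool} and \eqref{eq:band} with $x=s+\gamma$, its pool contains $\lesssim\psi|P_i|+\ell$ users of negative margin. W.h.p.\ the number of these that are sampled is $\lesssim\psi n_k+\ell$.

In either case, item $i$ contributes $\lesssim\sqrt\ell\,s\,(\psi\ell^2n_k+\ell)$ in step $k$. The variable $|v_i|$ has a chi distribution, whose density is bounded uniformly in $d$. Thus $\E\psi\lesssim\ell s\,(1+\log\frac1{\ell s})\lesssim\ell^2s$. Since $s^2n_k=\kappa d\ell^{10}$, the expected contribution is $\lesssim\kappa d\ell^{15}$. Summing over $i$ and $k<\ell$ gives $\kappa dN\ell^{16}$.

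With \eqref{eq:Ru}, we obtain $\Reg(T)\lesssim\kappa d(M+N)\ell^{18}$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

We no longer assume \eqref{eq:regime}. By conditioning on the seed, we may take the policy to be deterministic. Let $\Lambda_u$ be the $T$-th largest of the $Y_{uj}$. Let $\Lambda_{ui}\le\Lambda_u$ be the $T$-th largest among $j\ne i$. Match the wrongly shown items with the missed top-$T$ items. This gives
\begin{equation}\label{eq:two}
\Reg(T)\ge\E\!\sum_{(u,i)\text{ shown}}\!\rho_u(\Lambda_{ui}-Y_{ui})_+,\qquad
\Reg(T)\ge\E\!\sum_{(u,i)\text{ not shown}}\!\rho_u(Y_{ui}-\Lambda_{ui})_+ .
\end{equation}
Given the user vectors, symmetry and Markov's inequality give
\begin{equation}\label{eq:Lambda}
\PP(\Lambda_{ui}\ge0)\ge\tfrac12,\qquad\PP\bigl(\bar\Phi(\Lambda_u)\ge T/(10N)\bigr)\ge\tfrac9{10}.
\end{equation}
Also $\PP(\rho_u\ge c_1)\ge3/4$. So a pair chosen without looking at any rating contributes at least $c$ to the first bound in \eqref{eq:two}. The first round alone gives $\Reg(T)\gtrsim M$.

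We may therefore assume $T\ge\ell^3$. We may also ignore failures of w.h.p.\ events, which change the sums below by an arbitrarily small constant. Since $\bar\Phi(1/2)>0.3$, w.h.p.\ $1/2\le\Lambda_{ui}\le\sqrt\ell$ for all pairs.

\emph{Slow learning.} Condition on all embeddings except one. Under any policy, the posterior of the remaining embedding is Gaussian and is computed as for a fixed design. Let $W$ be a linear function of it with prior variance $1$. Ratings of a set $S$ of pairs reduce the variance of $W$ by an amount
\begin{equation}\label{eq:red}
\mathcal V\le\sigma^{-2}\sum_{(u,j)\in S}\mathrm{Cov}(W,X_{uj})^2,
\end{equation}
where the covariances are under the prior. This holds because the covariance matrix of the ratings dominates $\sigma^2I$.

The change $\mathcal M$ in the posterior mean of $W$ is a martingale. Its increments are conditionally Gaussian, with variances summing to $\mathcal V$. Apply the maximal inequality to the martingales $\exp(\pm\ell^{3/2}\mathcal M-\ell^3\mathcal V/2)$. W.h.p., $|\mathcal M|\le\ell^{-1/2}$ at all times when $\mathcal V\le\ell^{-2}$. Call $W$ \emph{unlearned} when both inequalities hold.

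\emph{The user term.} Leave $e_u$ unknown, and let $W$ be $X_{ui}$ divided by its prior standard deviation. Its prior mean is at most $K^{3/2}$ in absolute value. For $j\ne i$ and fixed $v_i$, the quantity $\mathrm{Cov}(W,X_{uj})$ is a centered Gaussian function of $v_j$ with variance at most $K/d$. W.h.p.\ its square is at most $\ell/d$.

Put $t_1=\min\{T,\lceil\sigma^2d/\ell^3\rceil\}$. By \eqref{eq:red}, w.h.p.\ each item shown to $u$ in the first $t_1$ rounds is unlearned when it is chosen. It then has $X_{ui}\le0$ with posterior probability at least $c$. Let $\nu_u\le t_1$ count these nonpositive recommendations, so that $\E\nu_u\ge ct_1$. By Lemma~\ref{lem:cone}(a), for a small constant $\alpha$,
\[
\E\rho_u\nu_u\ge\alpha\bigl(\E\nu_u-t_1\PP(\rho_u<\alpha)\bigr)\gtrsim t_1 .
\]
Each such recommendation costs at least $\rho_u/2$ in \eqref{eq:two}. Hence $\Reg(T)\gtrsim M\min\{T,\sigma^2d/\ell^3\}$.

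\emph{The item term.} Leave $v_i$ unknown and take $W=Y_{ui}$, which has prior law $\mathcal N(0,1)$. For $u'\ne u$, w.h.p.
\[
\mathrm{Cov}(Y_{ui},X_{u'i})^2=\frac{\ip{\omega_u}{e_{u'}}^2}d\le\min\Bigl\{\frac\ell d,\ \rho_{u'}^2\Bigr\}\le\frac{\ell\rho_{u'}}{c_1d}.
\]
The last inequality is clear if $\rho_{u'}\ge c_1$ or $d\le\ell$. If $d>\ell$, then w.h.p.\ all users have $\rho_{u'}\ge c_1$, by Lemma~\ref{lem:cone}(a).

Call $i$ \emph{cold} while the users who have rated it have total strength $\sum\rho_{u'}$ at most $m_1=c_1\sigma^2d/\ell^3$. By \eqref{eq:red}, w.h.p.\ $Y_{ui}$ is unlearned whenever $i$ is cold and $u$ has not rated it. Showing such a pair costs at least $c\rho_u$ in conditional expectation. The first bound in \eqref{eq:two} thus gives
\[
\Reg(T)\gtrsim m_1\,\E\,\#\{\text{items that are not cold after round }T\}.
\]
So either $\Reg(T)\gtrsim Nm_1$, or with probability at least $1/2$ at least $N/2$ items stay cold.

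Consider the second case. If $Y_{ui}$ is unlearned at the end and $0\le\Lambda_{ui}\le\sqrt\ell$, then the posterior mean of $(Y_{ui}-\Lambda_{ui})_+$ is at least
\[
\ell^{-1/2}\,\bar\Phi(\Lambda_{ui}+3\ell^{-1/2})\gtrsim\ell^{-1/2}\,\bar\Phi(\Lambda_{ui})\ge\ell^{-1/2}\,\bar\Phi(\Lambda_u).
\]
Here we used \eqref{eq:mills} and the fact that $\Lambda_{ui}$ does not involve $v_i$. Fix $u$. With probability at least $\frac12-\frac14-\frac1{10}$, at least $N/4$ cold items are never shown to $u$, while $\rho_u\ge c_1$ and $\bar\Phi(\Lambda_u)\ge T/(10N)$. The second bound in \eqref{eq:two} gives $\Reg(T)\gtrsim MT/\sqrt\ell$.

In both cases $\Reg(T)\gtrsim\min\{MT,\sigma^2dN\}/\ell^3$. Combining this with the user term proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm:frozen}}

Fix the seed, and call the pairs of the first $T_0$ rounds the \emph{log}. As noted after \eqref{eq:Lambda}, they give $\Reg(T)\gtrsim MT_0$. At least $N/2$ items occur at most $2MT_0/N$ times in the log. These items form at least $MN/2-MT\ge MN/4$ pairs outside the log. Fix such a pair $(u,i)$, and let $S$ be the set of users who rate $i$ in the log.

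Let $\mathcal F$ be generated by the logged ratings, all embeddings except $v_i$, and the noise variables $\xi_{uj}$, $j\ne i$. Until $i$ is shown to $u$, all recommendations to $u$ are functions of these variables. So the event that $i$ is ever shown to $u$ belongs to $\mathcal F$. The variables $\rho_u$ and $\Lambda=\Lambda_{ui}$ are also $\mathcal F$-measurable. Given $\mathcal F$, the variable $Y=Y_{ui}$ is Gaussian with variance
\[
\varsigma^2=\omega_u^\top\Bigl(I+\frac1{d\sigma^2}\sum_{u'\in S}e_{u'}e_{u'}^\top\Bigr)^{-1}\omega_u\ \ge\ \Bigl(1+\frac1{d\sigma^2}\sum_{u'\in S}\ip{\omega_u}{e_{u'}}^2\Bigr)^{-1}.
\]
Let $Y'$ be a conditionally independent copy of $Y$ given $\mathcal F$. Whichever decision the policy makes, this pair contributes at least
\[
\E\bigl[\rho_u\min\{(Y-\Lambda)_+,\ (\Lambda-Y')_+\}\bigr]
\]
to the sum of the two bounds in \eqref{eq:two}.

Given the user vectors, $(Y,Y')$ is standard bivariate normal with correlation $1-\varsigma^2$, and is independent of $\Lambda$. Put $h=\min\{\varsigma,\ell^{-1/2}\}$ and suppose $0\le\Lambda\le\sqrt\ell$. Then $Y\in[\Lambda+h,\Lambda+2h]$ with probability $\gtrsim h\phi(\Lambda)$. Given such a $Y$, the variable $Y'$ has mean at most $Y$ and variance at least $h^2$. So $Y'\le\Lambda-h$ with probability at least $\bar\Phi(3)$. By \eqref{eq:mills} and \eqref{eq:Lambda}, $\E[\phi(\Lambda);\,0\le\Lambda\le\sqrt\ell]\gtrsim T/N$, also given the user vectors. The pair therefore contributes $\gtrsim(T/N)\,\E\rho_uh^2$.

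Since $u\notin S$, Markov's inequality shows that with probability at least $1/2$, both $\rho_u\ge c_1$ and $\sum_{u'\in S}\ip{\omega_u}{e_{u'}}^2\lesssim MT_0/N$. On this event $h^2\gtrsim\min\{1/\ell,\ \sigma^2dN/(MT_0)\}$, where the second term is infinite if $T_0=0$. Summing over the pairs gives
\[
\Reg(T)\gtrsim MT_0+\min\Bigl\{\frac{MT}\ell,\ \frac{\sigma^2dNT}{T_0}\Bigr\}\gtrsim\min\Bigl\{\frac{MT}\ell,\ \sigma\sqrt{dMNT}\Bigr\}.
\]
This proves the theorem. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Bernstein's inequality, Theorem 2.10 in \cite{blm}]\label{aux:bern}
Let $W_j$ be independent and centered, with $\sum_j\E|W_j|^n\le\frac{n!}2\nu R^{n-2}$ for all integers $n\ge2$. Then $|\sum_jW_j|\le\sqrt{2\nu x}+Rx$ with probability at least $1-2e^{-x}$. In particular, a binomial variable with mean $\mu$ is w.h.p.\ within $\sqrt{\mu\ell}+\ell$ of $\mu$.
\end{lemma}

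\begin{lemma}[From Theorems 1.1 and 1.6 in \cite{tropp}]\label{aux:chernoff}
Let $W_j$ be independent matrices with $\|W_j\|\le R$ and with both dimensions at most $M+N$. Put $W=\sum_jW_j$.
\begin{enumerate}[label=(\alph*),nosep]
\item If the $W_j$ are positive semidefinite, then w.h.p.\ $\|W\|\le6\|\E W\|+R\ell$. If also $\E W\succeq\mu I$ with $\mu\ge R\ell$, then w.h.p.\ $W\succeq\mu I/2$.
\item If the $W_j$ are centered, and both $\|\sum_j\E W_jW_j^\top\|$ and $\|\sum_j\E W_j^\top W_j\|$ are at most $\nu$, then w.h.p.\ $\|W\|\lesssim\sqrt{\nu\ell}+R\ell$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Theorem II.13 in \cite{ds}]\label{aux:gauss}
Let $W$ be an $n\times d$ matrix of independent standard normals. With probability at least $1-2e^{-x^2/2}$, $\|W\|\le\sqrt n+\sqrt d+x$ and, if $n\ge d$, $\smin(W)\ge\sqrt n-\sqrt d-x$.
\end{lemma}

\end{document}
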